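\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\newtheorem{Thm}{Theorem}[section]

\begin{document}

\begin{abstract}
We compute the infimum of the fuel needed to move a rocket between two coplanar, corotating stable circular orbits of a Schwarzschild black hole, when the duration and the arrival point are free and the acceleration is not bounded. It is the least of three explicit costs: those of the Hohmann transfer, of a bi-parabolic transfer, and of a manoeuvre with no Newtonian counterpart, which spirals along the unstable circular orbits. An optimal trajectory exists exactly when the Hohmann cost is the least, and it is then a Hohmann transfer. Under the same assumptions, a single tangential impulse is the cheapest escape from a stable circular orbit if and only if the radius is at least a critical value, numerically $11.75M$.
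\end{abstract}

\title[Minimum fuel transfers around a black hole]{Minimum fuel transfers between circular orbits around a Schwarzschild black hole}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
In Newtonian gravity, the cheapest time-free transfer between two coplanar circular orbits has been known since the 1960s \cite{HS59, Marchal65, Marec79}. It is the two-impulse Hohmann manoeuvre when the ratio of the radii is below about $11.94$, and the limiting bi-parabolic manoeuvre, which passes through infinity, otherwise. Here we solve the same problem for a Schwarzschild black hole.

Henriques and Nat\'ario \cite{HN12} extended Lawden's primer theory \cite{Lawden63} to general relativity. They deduced that an optimal transfer between stable circular orbits, assumed to exist and to be planar and piecewise smooth, consists of free-fall arcs joined by tangential impulses at turning points \cite[Theorem~9.1]{HN12}. This leaves open the number of impulses, the cost, and whether an optimal transfer exists. Nat\'ario \cite{Natario12} later showed that escape by a single tangential impulse violates the primer conditions for $r<(5+\sqrt7)M\approx 7.65M$; escape from the innermost stable orbit is also discussed in \cite{PZ21}. The primer conditions are only necessary, and we know of no earlier global optimality result for either problem.

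We answer the three open questions, allowing nonplanar motion and any mixture of impulsive and continuous thrust (Theorem~\ref{main}). The Newtonian answer needs a third manoeuvre, in which the rocket drops to an unstable circular orbit, spirals inwards along such orbits, and then rises to its destination. For escape, we find the least cost and the exact range of radii in which a single tangential impulse achieves it (Theorem~\ref{escape}).

Two of our tools are classical. Measuring fuel by a length on the space of orbits goes back to Contensou and Marchal \cite{Contensou62, Marchal65}, and comparing paths by Green's theorem is Miele's method \cite{Miele62}. The specifically relativistic difficulty is that the rocket can cross the potential barrier and fire closer to the horizon, where an impulse yields more energy.

The paper is organized in the following way. Section~\ref{s2} defines the admissible trajectories. Section~\ref{s3} attaches a length element to the triangle of bound orbits, and Section~\ref{s4} proves that leaving this triangle never saves fuel. Section~\ref{s5} establishes some inequalities for the length element, from which Section~\ref{s6} obtains the shortest paths. Section~\ref{s7} completes the solution of the transfer problem. Section~\ref{s8} treats escape and shows that each of the three manoeuvres wins for some radii.

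We take $G=c=1$, freeing both letters for other uses, and set $M=1$ in all computations. Derivatives of Lipschitz functions are understood almost everywhere. We often use the fact that two such functions have the same derivative almost everywhere on the set where they agree.

\section{Trajectories and Conserved Quantities}\label{s2}
A rocket that enters the black hole cannot return, so we work in the exterior region, with metric
\[
g=-f\,dt^2+f^{-1}dr^2+r^2(d\theta^2+\sin^2\theta\, d\varphi^2),\qquad u:=\frac1r,\qquad f:=1-2u>0 .
\]
A {\bf state} is a future-directed unit timelike vector $U$. A {\bf trajectory} is a Lipschitz curve of states $U(s)$, defined on a compact interval, whose base point has velocity $\lambda(s)U(s)$ with $\lambda\geq0$. Its {\bf cost} is
\[
I:=\int a\,ds,\qquad a:=|\nabla_sU| .
\]
When $\lambda=1$, the parameter is proper time and $a$ is the magnitude of the proper acceleration. An interval with $\lambda=0$ describes an impulse, and a boost costs its rapidity.\footnote{This is the usual graph completion of impulsive control theory \cite{BR88}. It includes the trajectories considered in \cite{HN12}.} A rocket with exhaust speed $v$ retains the fraction $e^{-I/v}$ of its rest mass \cite[Theorem~2.1]{HN12}, so the quantity to minimize is $I$.

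Let $E$ be the energy and $L\geq0$ the total angular momentum of a state, both per unit mass. We write $\dot r:=U^r$ and use a prime for $d/ds$. Then $u'=-\lambda u^2\dot r$ and
\begin{equation}\label{radial}
\dot r^2=E^2-(1-2u)(1+L^2u^2).
\end{equation}
Reversing both $t$ and $s$ maps trajectories to trajectories and preserves $E$, $L$ and $I$.

At an instant when $L>0$, take the orbital plane as the equator. For $\mu,\nu\in\mathbb{R}$, let $P$ be the component of $-\mu\,\partial_t+\nu\,\partial_\varphi$ orthogonal to $U$; this is the form of the primer found in \cite[Section~9]{HN12}. The Killing equation gives $\mu E'+\nu L'=g(P,\nabla_sU)$, and hence
\begin{equation}\label{primer}
|\mu E'+\nu L'|\leq\rho\,a,\qquad \rho^2:=g(P,P)=(\mu E+\nu L)^2-\mu^2(1-2u)+\frac{\nu^2}{u^2}.
\end{equation}
The inequality also holds on the set where $L=0$, because $L'=0$ there.

A state with $\dot r=0$ and rapidity $w$ relative to the static observer has
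\begin{equation}\label{tangential}
E=\sqrt f\cosh w,\qquad L=\frac{\sinh w}{u},\qquad \rho=|\mu\,\partial_wE+\nu\,\partial_wL| .
\end{equation}
At such a state we call the thrust {\bf tangential} if it changes only $w$. This is the direction of $P$, so for $\rho>0$ equality in \eqref{primer} requires tangential thrust.

\section{Bound Orbits}\label{s3}
When the cubic \eqref{radial} has real roots $x\leq y\leq z$, it equals $2L^2(u-x)(u-y)(u-z)$, with
\[
z=\frac12-x-y,\qquad \frac1{L^2}=\sigma(x,y):=xy+yz+zx=\frac{x+y}2-x^2-xy-y^2 .
\]
Let $\cB$ be the set of states with $0<x\leq u\leq y<z$. Their geodesics oscillate periodically between the apoapsis $r=1/x$ and the periapsis $r=1/y$. The set $\cB$ is open: the simple root $z>u$ persists, and the remaining quadratic factor is nonpositive at $u$, so its roots stay real.

The {\bf projection} $(x,y)$ maps the closure of $\cB$ continuously to the triangle
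\[
T:=\{(x,y): 0\leq x\leq y\leq Y(x),\ y>0\},\qquad Y(x):=\frac14-\frac x2 .
\]
The diagonal $x=y$ consists of the circular orbits with $r\geq6$. The side $x=0$ consists of the parabolic orbits, with $E=1$ and $L\geq4$. The side $y=Y(x)$, where $y=z$, is the {\bf separatrix}; its orbits are asymptotic to unstable circular orbits \cite{Darwin61}. We write $\Sigma$ for the union of these last two sides. A state with $x\leq u\leq y$ and $(x,y)\in\Sigma$ will be called {\bf marginal}. Every boundary point of $\cB$ is marginal.

By \eqref{tangential}, the rapidities at apoapsis and periapsis are $w(x,y)$ and $w(y,x)$, where
\begin{equation}\label{w}
w(x,y):=\arsinh\frac{x}{\sqrt{\sigma(x,y)}} .
\end{equation}
A tangential impulse at periapsis changes only $x$, at cost $\alpha|dx|$, and one at apoapsis changes only $y$, at cost $\beta|dy|$, where
\[
\alpha:=-\partial_x\bigl[w(y,x)\bigr]=\frac{y(z-x)}{2\sigma\sqrt{\sigma+y^2}},\qquad
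\beta:=-\partial_y\bigl[w(x,y)\bigr]=\frac{x(z-y)}{2\sigma\sqrt{\sigma+x^2}} .
\]
These functions are smooth on $T$ and positive off $\Sigma$, and $\beta=0$ on $\Sigma$. We define the {\bf length} of a Lipschitz path in $T$ as $\int\alpha|dx|+\beta|dy|$, and denote by $d$ the resulting continuous pseudodistance.

Consider a trajectory contained in $\cB$. The functions $x+y$ and $(y-x)^2\geq0$ are smooth on $\cB$. Since the square root of a smooth nonnegative function is locally Lipschitz, the projected path is Lipschitz. On the set where $x=y$ we have $x=y=u$ and $\dot r=0$, so $x'=y'=0$.

Where $x<y$, the roots are smooth functions of $(E,L)$, and each of the four covectors $\pm\alpha\,dx\pm\beta\,dy$ has the form $\mu\,dE+\nu\,dL$. Fix $E,L,\mu,\nu$ and regard $\rho^2$ as a function of $u$. By \eqref{tangential} and the definition of $\alpha$ and $\beta$, it equals $1$ at both $u=x$ and $u=y$. By \eqref{primer}, this forces $\nu\neq0$, and $\rho^2$ is strictly convex. Thus $\rho<1$ for $x<u<y$, and $\alpha|x'|+\beta|y'|\leq a$.

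For the converse, call a path made of finitely many horizontal and vertical segments a {\bf staircase}. Two points $(x,y),(\bar x,\bar y)\in T$ with $x\leq\bar x$ are joined by a staircase in $T$ through $(x,\bar y)$, which avoids $\Sigma$ if both points do. Applying this to a fine partition replaces any path by a staircase, with an arbitrarily small increase in length. As $T$ is convex, the path can first be pushed slightly off $\Sigma$, except at its endpoints. A staircase avoiding $\Sigma$ can be flown at a cost equal to its length, by waiting for the appropriate turning point before each impulse. The same holds if it starts at the vertex $(\frac16,\frac16)$ with a horizontal segment. This proves the following statement.

\begin{Thm}\label{bound}
\begin{enumerate}[(a)]
\item A trajectory in $\cB$ satisfies $\alpha|x'|+\beta|y'|\leq a$, and $x'=y'=0$ where $x=y$. Where equality holds and $a>0$, the rocket is at a turning point and the thrust is tangential.
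\item If $Z_1\in T\setminus\Sigma$, and $Z_0\in T\setminus\Sigma$ or $Z_0=(\frac16,\frac16)$, then there are planar transfers from $Z_0$ to $Z_1$, with finitely many tangential impulses, whose costs tend to $d(Z_0,Z_1)$.
\end{enumerate}
\end{Thm}

\section{Unstable Circular Orbits}\label{s4}
We now bound the cost of an arbitrary excursion from $\cB$. To this end we construct a function of the state that never grows faster than the cost.

For $\frac16\leq c<\frac13$, the circular orbit $u=c$ has
\[
E_c=\frac{1-2c}{\sqrt{1-3c}},\qquad L_c=\frac1{\sqrt{c(1-3c)}} .
\]
Both increase strictly to $+\infty$, and for these values the cubic \eqref{radial} is
\begin{equation}\label{double}
E_c^2-f(1+L_c^2u^2)=2L_c^2(u-c)^2\left(u+2c-\tfrac12\right).
\end{equation}
Define
\begin{equation}\label{G}
G(c):=\artanh\sqrt{\frac{c}{1-2c}}-\sqrt2\,\arcsin\sqrt{2c},\qquad
\frac{dG}{dc}=\frac{6c-1}{2(1-3c)\sqrt{c(1-2c)}} .
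\end{equation}
For $c\leq\frac14$ this derivative equals $2\alpha(\frac12-2c,c)$. Since $\beta=0$ on $\Sigma$ and $E_{1/4}=1$, an arc of $\Sigma$ between points of energies $E_{c_0}$ and $E_{c_1}$ has length $|G(c_1)-G(c_0)|$. Moreover,
\[
\frac{dL_c}{dG}=\frac1c\sqrt{\frac{1-2c}{1-3c}},\qquad \frac{dE_c}{dG}=c^{3/2}\,\frac{dL_c}{dG},
\]
which are the values of $\partial_wL$ and $\partial_wE$ on the circular orbit. So, for $\mu,\nu\geq0$ not both zero,
\[
\rho_c:=\frac{d}{dG}(\mu E_c+\nu L_c)>0
\]
is the value of $\rho$ on that orbit. If a state satisfies $\mu E+\nu L=\mu E_c+\nu L_c$, then \eqref{primer} gives
\begin{equation}\label{key}
\rho^2-\rho_c^2=(u-c)\left(2\mu^2-\nu^2\,\frac{u+c}{u^2c^2}\right).
\end{equation}

Given a state, consider the least $c\geq\frac16$ with $\mu E_c+\nu L_c\geq\mu E+\nu L$. Call it $c_E$, $c_L$ or $c_*$ according as $(\mu,\nu)$ is $(1,0)$, $(0,1)$ or $(1,u^{3/2})$. Clearly $c_*$ lies between $c_E$ and $c_L$. Put
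\[
\hat c(u,E,L):=\max\bigl\{\min(c_E,c_*),\,\min(u,c_L)\bigr\}.
\]
Because $\rho_c>0$, the functions $G(c_E)$, $G(c_L)$, $G(c_*)$ are locally Lipschitz in $(u,E,L)$, and hence so is $G(\hat c)$.

If $c_E<c_L$, then $u\notin[c_E,c_L]$. Otherwise we would have $E\leq E_u$ and $L\geq L_u$, and \eqref{radial} would force equality in both, giving $c_E=c_L$. Every state therefore falls into one of three cases, to each of which we attach a pair $(\mu,\nu)$:
\begin{enumerate}[(i)]
\item $c_L\leq c_E$. Then $\hat c=c_*$ and $L\leq L_{\hat c}$, and we take $(1,u^{3/2})$.
\item $u<c_E<c_L$. Then $\hat c=c_E$, and we take $(1,0)$.
\item $c_E<c_L<u$. Then $\hat c=c_L$, and we take $(0,1)$.
\end{enumerate}
If $c:=\hat c>\frac16$, then \eqref{key} applies. Its right-hand side is negative in cases (ii) and (iii), and equals $-(u-c)^2(u+2c)/c^2$ in case (i). Hence
\begin{equation}\label{rho}
\rho\leq\rho_c,\quad\text{with equality only in case (i) with } u=c .
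\end{equation}

Outgoing states must first be rotated to the tangential direction. Along a trajectory, we define the Lipschitz functions
\[
\tilde L:=\left(L^2+\frac{\max(\dot r,0)^2}{fu^2}\right)^{1/2},\qquad \Pi:=G(c),\quad\text{where } c:=\hat c(u,E,\tilde L).
\]
For $\dot r\leq0$ we have $\tilde L=L$. For $\dot r>0$, the triple $(u,E,\tilde L)$ belongs to a state of the form \eqref{tangential}. From now on $\rho$ and the cases (i)--(iii) refer to this triple.

We claim that $\Pi'\leq a$. Where $c=\frac16$ we have $\Pi'=0$. Elsewhere, differentiating $\mu E+\nu\tilde L=\mu E_c+\nu L_c$ gives
\begin{equation}\label{Pi}
\rho_c\,\Pi'=\mu E'+\nu\tilde L'+\frac{d\nu}{du}\,(\tilde L-L_c)\,u' .
\end{equation}
If $\dot r\leq0$, then $u'\geq0$ and the last term is nonpositive. The claim follows from \eqref{primer} and \eqref{rho}.

If $\dot r>0$, write $E=\sqrt f\cosh w$ and $\tilde L=u^{-1}\sinh w$, and regard $\tilde L$ as a function of $(u,E)$. By \eqref{primer}, $|E'|\leq a\sqrt f\sinh w$, so $(\mu+\nu\,\partial_E\tilde L)E'\leq\rho a$ by \eqref{tangential}. The remaining terms on the right of \eqref{Pi} add up to $\Theta u'$, where
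\[
\Theta:=\nu\,\frac{1-u(1-3u)\tilde L^2}{u^2f\tilde L}+\frac{d\nu}{du}\,(\tilde L-L_c).
\]
Since now $u'\leq0$, it suffices to show that $\Theta\geq0$. In case (ii), $\Theta=0$. In case (iii), $\tilde L=L_c$ and $u(1-3u)<c(1-3c)=L_c^{-2}$, so $\Theta>0$. In case (i), $\tilde L\leq L_c$ and $E\geq E_c$, whence
\[
E_c^2\leq E^2=f(1+\tilde L^2u^2)\leq f(1+L_c^2u^2).
\]
By \eqref{double}, either $u=c$, in which case $\tilde L=L_c$ and $\Theta=0$, or $u\leq\frac12-2c<\frac16$. In the latter event $\frac32f>1$, so
\[
u^{1/2}f\tilde L\,\Theta=1+\tfrac12u\tilde L^2-\tfrac32ufL_c\tilde L
\]
decreases with $\tilde L$ on $[0,L_c]$. Its value at $\tilde L=L_c$ is $L_c^2(c-u)(1-3u-3c)\geq0$. This proves the claim.

Suppose next that $\Pi'=a>0$ on a set of positive measure. By \eqref{rho}, on this set we are in case (i) with $u=c>\frac16$. Then $u'=c'>0$, so $\dot r<0$, and the last term of \eqref{Pi} must vanish. Thus $L=L_c$ and $E=E_c$, which together with $u=c$ give $\dot r=0$, a contradiction. The total increase of $\Pi$ is therefore strictly less than $I$ whenever $I>0$.

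It remains to evaluate $\Pi$ at the endpoints. A marginal state of energy $E_{c_0}$ has $u\leq c_0$ and $\tilde L\geq L\geq L_{c_0}$, so $\Pi=G(c_0)$. A state with $E\geq1$ and $\dot r\geq0$ has $\tilde L^2\geq2/(uf)\geq16=L_{1/4}^2$, so $\Pi\geq G(\frac14)$. Applying all this to the reversed trajectory as well, we obtain the following inequalities.

\begin{Thm}\label{barrier}
Let a trajectory start at a marginal state of energy $E_{c_0}$.
\begin{enumerate}[(a)]
\item If it ends at a marginal state of energy $E_{c_1}$, then $I\geq|G(c_1)-G(c_0)|$, with equality only if $I=0$.
\item If it ends with $E\geq1$ and $\dot r\geq0$, then $I\geq G(\frac14)-G(c_0)$.
\end{enumerate}
\end{Thm}

Now take any transfer between orbits $Z_0$ and $Z_1$ as in Theorem~\ref{bound}(b). If it stays in $\cB$, its cost is at least $d(Z_0,Z_1)$. If not, its first and last states outside $\cB$ are marginal; let $W_0,W_1\in\Sigma$ be their projections. We apply Theorem~\ref{barrier}(a) between these two states, and Theorem~\ref{bound}(a), with the continuity of $d$, before and after them. The result is
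\begin{equation}\label{three}
I\geq d(Z_0,W_0)+d(W_0,W_1)+d(W_1,Z_1)\geq d(Z_0,Z_1).
\end{equation}
The transfer problem is thus reduced to a problem in the plane.

\begin{Thm}\label{reduction}
For $Z_0,Z_1$ as in Theorem~\ref{bound}(b), the infimum of the cost of all transfers from $Z_0$ to $Z_1$, with free duration and free final orientation and phase, is $d(Z_0,Z_1)$.
\end{Thm}

\section{Inequalities for the Length Element}\label{s5}
The comparison of paths in $T$ is governed by the functions
\[
J:=\partial_x\beta-\partial_y\alpha=-\partial_yp,\qquad K:=\partial_x\beta+\partial_y\alpha=-\partial_yq,
\]
where $p:=\partial_xw(x,y)+\alpha$ and $q:=\partial_xw(x,y)-\alpha$. To compute them, set
\[
A:=\sqrt{\tfrac12-x},\quad B:=\sqrt{\tfrac12-y},\quad R:=AB,\quad D:=A+B,\quad\delta:=A-B,\quad m:=x+y .
\]
On $T$ we have
\[
\max(m,z)\leq B^2\leq R\leq A^2\leq2B^2,\qquad \delta D=y-x\leq m,\qquad D^2=1-m+2R\geq4R .
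\]
Start from $\partial_xw=(x+2y)B/(2\sigma\sqrt m)$ and $\alpha=y(z-x)/(2\sigma A\sqrt m)$. The identities
\[
\sigma=R^2-z^2=(x+2y)z-y(z-x),\qquad 2(R-z)=m-\delta^2,\qquad 2(R+z)=D^2-m
\]
then give
\begin{equation}\label{pq}
p=\frac{m+A\delta}{A\sqrt m\,(m-\delta^2)},\qquad
q=\frac{m+AD}{A\sqrt m\,(D^2-m)}=\frac{\frac12+y+R}{2A\sqrt m\,(z+R)} .
\end{equation}
Differentiating with respect to $y$, we get
\[
J=\frac{\delta\,[\,3m(R-m)-(R+m)\delta^2\,]}{2Rm^{3/2}(m-\delta^2)^2},\qquad
K=\frac{D\,[\,(R-m)D^2-3m(R+m)\,]}{2Rm^{3/2}(D^2-m)^2} .
\]
Since $R-m\geq B\delta$ and $(R+m)\delta^2\leq2R\delta m/D\leq2B\delta m$, we have $J>0$ for $x<y$. Also $\partial_y\beta<0$ for $x>0$, because $\partial_y(z-y)=-2$ and $\partial_y\sigma=z-y\geq0$.

Write $K=hk$, with $h$ the expression in square brackets, and let $\partial$ stand for either $\partial_y$ or $2\partial_x-\partial_y$. Then $\partial m=1$ and $\partial R=-\kappa$, where $\kappa=A/(2B)$ or $\kappa=(2B^2-A^2)/(2R)$ respectively. In both cases $0\leq\kappa\leq1/\sqrt2$, and
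\begin{align*}
-\partial h&=(1+\kappa)D^2+3(R+m)+(1+2\kappa)(R-m)+3(1-\kappa)m,\\
\frac{\partial k}{k}&=-\frac{1+2\kappa}{2D^2}+\frac\kappa R-\frac3{2m}+\frac{4(1+\kappa)}{D^2-m}.
\end{align*}
Using $m\leq R$ and $D^2-m\geq3R$, we find
\[
-\frac3{2m}\leq\frac{\partial k}k\leq\frac{14\kappa-1}{6R}\leq\frac{1+\kappa}R,\qquad -3m(R+m)\leq h\leq RD^2 .
\]
Hence $h\,\partial k/k\leq\max\{(1+\kappa)D^2,\frac92(R+m)\}<-\partial h$, that is, $\partial K<0$.

Lastly, for points $(x,y),(x,\bar y)\in T$ with $x<\frac16$ and $y\leq\bar y$, we study
\[
\Delta(x;y,\bar y):=\int_y^{\bar y}\partial_x\beta(x,\eta)\,d\eta-\alpha(x,y)-\alpha(x,\bar y)=q(x,y)-p(x,\bar y).
\]
A bar will indicate evaluation at $(x,\bar y)$. From \eqref{pq}, with $A\delta\geq\frac12(y-x)$ and $R\geq z$, we obtain on all of $T$
\begin{equation}\label{pqbounds}
Ap\geq\frac{3m-2x}{2m^{3/2}},\qquad Aq=\frac1{2\sqrt m}\left(1+\frac{m+y}{z+R}\right)\leq\frac1{4z\sqrt m}.
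\end{equation}
In particular, $Ap(x,Y(x))\geq\omega(x):=(3-2x)(1+2x)^{-3/2}$.

Let $y_\flat:=\max(x,\frac1{20}-x)$. We check that $Aq(x,y_\flat)<\omega(x)$. For $x\leq\frac1{40}$, \eqref{pqbounds} gives $Aq(x,y_\flat)\leq\frac59\sqrt{20}<\frac52<\omega(x)$. For $\frac1{40}\leq x<\frac16$ we have $Aq(x,x)=1/(2(1-3x)\sqrt{2x})$, and the inequality reads
\[
\log\frac{8x(1-3x)^2(3-2x)^2}{(1+2x)^3}>0 .
\]
This holds because the left-hand side is positive at $\frac1{40}$, vanishes at $\frac16$, and has second derivative less than $12-x^{-2}<0$.

Thus $q(x,\cdot)<p(x,Y(x))$ at $y_\flat$. The same is true at $Y(x)$, where $\alpha>0$. As $q(x,\cdot)$ is convex and $p(x,\cdot)$ is decreasing, it follows that $\Delta<0$ whenever $y\geq y_\flat$.

Assume then that $\Delta\geq0$, so that $m<\frac1{20}$ and $z>\frac9{20}$. With $\zeta:=\sqrt{\bar m/m}\geq1$ and $2x\leq m$, \eqref{pqbounds} yields $\frac{10}9\zeta+\zeta^{-2}\geq3$. The left-hand side is convex and is less than $3$ at $\zeta=1$ and at $\zeta=\frac52$. Therefore $\bar m>\frac{25}4m$.

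From \eqref{pq} and $-\frac12\leq\partial_xR\leq0$, we have at $(x,y)$
\[
\partial_x\log q\leq\frac{3}{2(z+R)}+\frac1{2A^2}-\frac1{2m}\leq\frac5{4z}-\frac1{2m}\leq-\frac{13}{36m}.
\]
On $T$ we also have $\partial_x(m+A\delta)=B/(2A)>0$, $\delta/A<\frac3{10}$ and $\delta^2\leq m\delta/D<m/5$. Hence, at $(x,\bar y)$,
\[
\partial_x\log p\geq-\frac1{2\bar m}-\frac{1+\bar\delta/A}{\bar m-\bar\delta^2}\geq-\frac{17}{8\bar m}>-\frac{17}{50m}>-\frac{13}{36m}.
\]
So $\partial_x\Delta<0$ wherever $\Delta=0$. We record these facts together.

\begin{Thm}\label{ineq}
\begin{enumerate}[(a)]
\item $J\geq0$ on $T$, strictly for $x<y$, and $\partial_y\beta<0$ for $x>0$.
\item $\partial_yK<0$ and $2\partial_xK-\partial_yK<0$ on $T$. In particular, $\partial_xK<0$.
\item Let $x<\frac16$ and $y\leq\bar y$. If $\Delta(x;y,\bar y)\geq0$, then $x+y<\frac1{20}$ and $x+\bar y>\frac{25}4(x+y)$. If $\Delta=0$, then $\partial_x\Delta<0$.
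\end{enumerate}
\end{Thm}

\section{Shortest Paths}\label{s6}
Fix radii $6\leq r_0<r_1$, and put $x_i:=1/r_i$ and $Z_i:=(x_i,x_i)$. We single out three paths from $Z_0$ to $Z_1$.

The {\bf Hohmann path} goes horizontally to $(x_1,x_0)$ and then down. Its length is
\begin{equation}\label{IH}
I_H:=w(x_0,x_1)-w(x_0,x_0)+w(x_1,x_1)-w(x_1,x_0).
\end{equation}
The {\bf whirl path} goes up to the separatrix, follows it until $x=x_1$, and then goes down. With $b(x):=w(x,x)-w(x,Y(x))$, its length is
\begin{equation}\label{IW}
I_W:=b(x_0)+G(Y(x_1))-G(Y(x_0))+b(x_1).
\end{equation}
From $(x,x)$ the parabolic side can be reached either horizontally or by way of the separatrix, with respective lengths
\[
e_d(x):=w(x,0)-w(x,x),\qquad e_w(x):=b(x)+G(\tfrac14)-G(Y(x)).
\]
The {\bf bi-parabolic path} joins each $Z_i$ to that side in the cheaper of these two ways. The side itself has length zero, so the total is
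\begin{equation}\label{IP}
I_P:=e(x_0)+e(x_1),\qquad e:=\min(e_d,e_w).
\end{equation}

We shall prove that no path is shorter than all three. It suffices to consider staircases. Suppose that a vertical segment from height $y$ to height $\bar y\geq y$, or the reverse, is entered from the left and exited to the left; it may be a single point. The derivative of the total length with respect to its abscissa is
\[
\alpha(x,y)+\alpha(x,\bar y)+\int_y^{\bar y}\partial_x\beta\,d\eta=2\alpha(x,\bar y)+\int_y^{\bar y}J\,d\eta\geq0 .
\]
We may therefore slide it to the left, within $T$, until an adjacent horizontal segment disappears. After finitely many such moves, $x$ is first nonincreasing and then nondecreasing along the staircase. The staircase then splits into two legs, issuing from $Z_0$ and $Z_1$, neither of which moves to the right.

We first bound the length of one such leg, from a point $(c,c)$ with $0<c\leq\frac16$ to a point $(x,y)$ with $x\leq c$. Let $S_1,S_2,S_3$ be the lengths of the following paths between these points:
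\begin{enumerate}[(1)]
\item left to $(x,c)$, then vertically;
\item up to the separatrix, along it to $(x,Y(x))$, then down;
\item (only for $y\geq c$) up to height $y$, following the separatrix if it is met, then left.
\end{enumerate}
Let $V$ be the least of them. It is continuous, as $S_3=S_1$ for $y=c$. We claim that
\begin{equation}\label{V}
|\partial_yV|\leq\beta,\qquad-\partial_xV\leq\alpha
\end{equation}
almost everywhere on each vertical and horizontal line, respectively. Since $V(c,c)=0$, this shows that the leg has length at least $V(x,y)$. It is enough to check \eqref{V} for each $S_j$ at the points where $S_j=V$.

Clearly $|\partial_yS_1|=|\partial_yS_2|=\beta$ and $-\partial_xS_3=\alpha$. Furthermore,
\begin{equation}\label{S2}
-\partial_xS_2=\alpha-\int_y^{Y(x)}J\,d\eta\leq\alpha,
\end{equation}
and similarly $-\partial_xS_1=\alpha-\int_y^cJ\,d\eta\leq\alpha$ for $y\leq c$. Only $\partial_xS_1$ and $\partial_yS_3$ for $y>c$ remain. By Green's theorem, $S_3-S_1$ is the integral of $K$ over $([x,c]\times[c,y])\cap T$, so
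\begin{equation}\label{Green}
S_3-S_1=\int_x^c\Col(\xi)\,d\xi=\int_c^y\Row(\eta)\,d\eta,
\end{equation}
where
\[
\Col(\xi):=\int_c^{\min(y,Y(\xi))}K(\xi,\eta)\,d\eta,\qquad
\Row(\eta):=\int_x^{\min(c,\frac12-2\eta)}K(\xi,\eta)\,d\xi .
\]
Consequently $-\partial_xS_1=\alpha-\Col(x)$ and $\partial_yS_3=\beta+\Row(y)$.

Where $Y(\xi)\geq y$, the function $\Col$ has negative derivative by Theorem~\ref{ineq}(b). Where $c<Y(\xi)\leq y$, its derivative is
\[
\int_c^{Y(\xi)}\left(\partial_xK-\tfrac12\partial_yK\right)d\eta-\tfrac12K(\xi,c).
\]
This is negative at any zero of $\Col$, since there $\partial_yK<0$ forces $K(\xi,c)>0$. Hence, once $\Col$ is nonpositive, it is negative for all larger $\xi\leq c$ with $Y(\xi)>c$. By \eqref{Green}, $S_1\leq S_3$ with $x<c$ implies $\Col(x)\geq0$, which is the required bound on $\partial_xS_1$.

Now put $\psi(\eta):=2\beta(x,\eta)+\Row(\eta)$. As $S_2=S_3$ on the separatrix,
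\begin{equation}\label{psi}
S_2-S_3=\int_y^{Y(x)}\psi(\eta)\,d\eta .
\end{equation}
On $[c,Y(c)]$ both $\Row$ and $\psi$ are nonincreasing. For $\eta\geq Y(c)$, the identity $K=2\partial_x\beta-J$ and the vanishing of $\beta$ on the separatrix give
\[
\Row(\eta)\leq\psi(\eta)=-\int_x^{\frac12-2\eta}J(\xi,\eta)\,d\xi\leq0 .
\]
Therefore $\Row(y)>0$ implies $S_3>S_1$, by \eqref{Green}, and $\psi(y)<0$ implies $S_3>S_2$, by \eqref{psi}. Where $S_3=V$ we thus have $-2\beta\leq\Row(y)\leq0$, and \eqref{V} is proved.

Equation \eqref{psi} also shows that $S_3<S_2$ requires $y<Y(c)$. For $x>0$, the function $S_1$ is strictly concave in $y>c$, and $S_3$ is strictly concave in $y\in(c,Y(c))$. It follows that
\begin{equation}\label{concave}
\begin{gathered}
\text{where $x>0$, $y>c$ and $V<S_2$, the function $V(x,\cdot)$ is}\\
\text{locally touched from above by a strictly concave function.}
\end{gathered}
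\end{equation}

We now join the two legs. A superscript $i$ will refer to $c=x_i$. If $\xi\leq x_1$ is the least abscissa on the staircase, then its length is at least $V^0(\xi,\eta)+V^1(\xi,\eta)$, where $\eta$ is the largest minimizer of this sum at abscissa $\xi$. If $\xi=0$, we note instead that \eqref{V} makes $V^i(0,\cdot)$ constant, equal to $V^i(0,x_i)=e(x_i)$, so the length is at least $I_P$.

Let $\xi>0$. By \eqref{V}, if one summand decreases at the rate $\beta$, the sum cannot increase. This is the case for $V^0$ below height $x_0$, so $\eta\geq x_0$. For the same reason, if $V^i=S_2^i$ at $(\xi,\eta)$ for some $i$, then $\eta=Y(\xi)$. Now \eqref{concave} excludes $x_0<\eta<Y(\xi)$, and two cases are left.

If $\eta=x_0$, the sum is either $S_1^0+S_3^1$, whose path contains the Hohmann path, or
\[
F_1(\xi):=(S_1^0+S_1^1)(\xi,x_0).
\]
If $\eta=Y(\xi)$, then $S_3^i=S_2^i$. The sum is then either $S_2^0+S_2^1\geq I_W$, or $S_1^0+S_1^1\geq F_1(\xi)$, or one of
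\[
F_2(\xi):=(S_2^0+S_1^1)(\xi,Y(\xi)),\qquad F_3(\xi):=(S_1^0+S_2^1)(\xi,Y(\xi)).
\]
The derivatives of $F_1,F_2,F_3$ on $[0,x_1]$ are, in this order,
\begin{equation}\label{F}
\Delta(\xi;x_1,x_0),\qquad\Delta(\xi;x_1,Y(\xi)),\qquad\Delta(\xi;x_0,Y(\xi)).
\end{equation}
Since $\partial_{\bar y}\Delta=J\geq0$ and $Y$ decreases, Theorem~\ref{ineq}(c) shows that
\begin{equation}\label{crit}
\frac{d^2F_j}{d\xi^2}<0\quad\text{at every critical point of $F_j$ in }[0,x_1].
\end{equation}
So each $F_j$ is least at an endpoint. There we have $F_j(0)\geq I_P$, $F_1(x_1)=I_H$, $F_2(x_1)=I_W$ and $F_3(x_1)\geq I_H$, which completes the lower bound.

Apart from $\alpha,\beta\geq0$ and $\beta|_\Sigma=0$, the argument used only Theorem~\ref{ineq}(a),(b) and \eqref{crit}. These properties survive a $C^2$-small change of $\alpha$ and $\beta$ supported in a fixed compact subset of the interior of $T$. If that subset misses the four lines $x=x_i$, $y=x_i$, then the three lengths are unchanged. We have therefore shown the following.

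\begin{Thm}\label{paths}
We have $d(Z_0,Z_1)=\min\{I_H,I_W,I_P\}$, and the distance from $Z_0$ to the side $x=0$ is $e(x_0)$. If $\chi$ is smooth, with compact support in the interior of $T$ and away from the lines $x=x_i$, $y=x_i$, then the same holds for the length element $(1-\varepsilon\chi)(\alpha|dx|+\beta|dy|)$ for all small $\varepsilon>0$.
\end{Thm}

\section{Optimal Transfers}\label{s7}
Theorems~\ref{reduction} and \ref{paths} give the infimum of the cost. Suppose that some trajectory attains it. If the trajectory is not contained in $\cB$, then equality holds in \eqref{three}. By Theorem~\ref{barrier}(a), its middle part has zero cost, so $W_0=W_1$, and we delete that part. In either case the projection is a continuous path $\gamma$ from $Z_0$ to $Z_1$, of length $d(Z_0,Z_1)$. It meets $\Sigma$ for at most one value of the parameter, and is locally Lipschitz elsewhere.

The path $\gamma$ cannot visit an interior point of $T$ off the four lines $x=x_i$, $y=x_i$. Indeed, taking $\chi\geq0$ positive at that point would shorten $\gamma$ without changing the distance, contrary to Theorem~\ref{paths}. On a maximal parameter interval where $\gamma$ is off the four lines, it therefore lies on the diagonal, with at most one exceptional value. By Theorem~\ref{bound}(a) it is constant on that interval. This is impossible, since it lies on the lines at the ends of the interval.

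Thus $\gamma$ is contained in the four lines. Their intersection with $T$ is a tree, in which the only arc from $Z_0$ to $Z_1$ is the Hohmann path. Hence $d(Z_0,Z_1)=I_H$, and $\gamma$ traverses that path monotonically. Equality holds in Theorem~\ref{bound}(a), so all thrust is tangential, at periapsis on the horizontal segment and at apoapsis on the vertical one. Conversely, the two-impulse Hohmann transfer is always a trajectory of cost $I_H$. This gives our main result.

\begin{Thm}\label{main}
Consider two coplanar, corotating circular orbits of radii $6M\leq r_0<r_1$ in the Schwarzschild spacetime. Allow all trajectories between them in the sense of Section~\ref{s2}, planar or not, with free duration and arrival point. Let $I_H,I_W,I_P$ be given by \eqref{IH}--\eqref{IP}, with $x_i=M/r_i$ and $w,G$ as in \eqref{w}, \eqref{G}.
\begin{enumerate}[(a)]
\item The infimum of the cost is $\min\{I_H,I_W,I_P\}$. It is approached by planar transfers with finitely many tangential impulses.
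\item The infimum is attained if and only if $I_H\leq\min\{I_W,I_P\}$.
\item Every optimal trajectory is a Hohmann transfer, with each of its two burns possibly divided among several revolutions. That is, it thrusts only tangentially: first at $r_0$, raising the apoapsis monotonically to $r_1$, and then at $r_1$, raising the periapsis monotonically to $r_1$.
\end{enumerate}
\end{Thm}

Inward transfers follow by time reversal. A nearly optimal whirl transfer begins by \emph{braking}, so that the periapsis falls almost to an unstable circular orbit. Many small impulses then move the periapsis inwards from one such orbit to the next, while the apoapsis grows to $r_1$. A last impulse makes the orbit circular. The following rounded values illustrate the three possibilities.
\[
\begin{array}{cc|ccc}
r_0/M&r_1/M&I_H&I_W&I_P\\ \hline
20&100&\mathbf{0.1005}&0.1582&0.1282\\
7&50&0.1450&\mathbf{0.1370}&0.1513\\
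7&100&0.1564&0.1427&\mathbf{0.1349}
\end{array}
\]

\section{Optimal Escape and Critical Radius}\label{s8}
We say that a trajectory {\bf escapes} if $r\to\infty$ along the geodesic issuing from its final state. Prolonging it at no cost, we may assume that it ends with $E\geq1$ and $\dot r>0$. If it starts on $Z_0$, we split it at its first state outside $\cB$. Theorems~\ref{bound}(a) and \ref{barrier}(b) show that its cost is at least the distance from $Z_0$ to the side $x=0$, which is $e(x_0)$. A single tangential impulse achieves escape at cost $e_d(x_0)$. The cost $e_w(x_0)$ is approached by reaching $(\varepsilon,\frac14-\varepsilon)$ as in Theorem~\ref{bound}(b) and adding a small impulse at periapsis.

To compare the two, let $\Phi(c):=e_w(c)-e_d(c)$. This is the quantity \eqref{Green} at $(x,y)=(0,\frac14)$, so
\[
\frac{d\Phi}{dc}=\Col(c)-\Row(c).
\]
Suppose that $\Phi(c)=0$ with $c<\frac16$. Then $\Col$ has zero integral over $[0,c]$, and its sign pattern from Section~\ref{s6} gives $\Col(c)<0$. Also $S_3=S_2$ at $(0,c)$, so $\Row(c)=\psi(c)\geq0$. Thus $d\Phi/dc<0$ at every such zero.

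On the other hand, integrating \eqref{S2} along $y=x_0$ gives
\begin{equation}\label{WH}
I_W-I_H=2b(x_0)-\int_{x_1}^{x_0}\!\int_{x_0}^{Y(x)}J\,dy\,dx,
\end{equation}
and the same expression with $x_1=0$ equals $\Phi(x_0)$. Since $b(\frac16)=0$, we get $\Phi(\frac16)<0$. As $c\to0$, we have $e_w(c)\geq b(c)\sim\sqrt c$ and $e_d(c)\sim(\sqrt2-1)\sqrt c$, so $\Phi>0$ for small $c$. Hence $\Phi$ has exactly one zero, and we arrive at the following result.

\begin{Thm}\label{escape}
With free duration and no bound on the acceleration, the infimum of the cost of escaping from the circular orbit of radius $r_0\geq6M$ is $e(M/r_0)$. The equation $e_d(M/r)=e_w(M/r)$ has a unique solution $r_e>6M$, and a single tangential impulse attains the infimum if and only if $r_0\geq r_e$.
\end{Thm}

Solving this equation numerically gives $r_e\approx11.75M$; no proof here depends on that value. At $r_0=6M$ the single impulse costs about $0.1092$, against an infimum of about $0.0918$.

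The same formulas locate the three regimes of Theorem~\ref{main}. If $r_0\geq r_e$, then \eqref{WH} gives $I_W-I_H>\Phi(x_0)\geq0$, and $I_P=F_1(0)$. If moreover $r_1\leq\frac{25}4r_0$, then $F_1$ is strictly decreasing, by \eqref{F} and Theorem~\ref{ineq}(c), so $I_P>I_H$.

If $r_0=6M$, then $I_W<I_H$ by \eqref{WH}. If $r_1\leq20M$, then all the $F_j$ are strictly decreasing, again by Theorem~\ref{ineq}(c). As $I_P$ is either one of the $F_j(0)$ or $e_w(x_0)+e_w(x_1)>I_W$, we then have $I_P>\min\{I_H,I_W\}$.

Finally, fix $r_0$ and let $r_1\to\infty$. By \eqref{pq}, $q(\xi,x_1)\to\infty$ uniformly for $\xi\in[0,x_1]$, while $p(\xi,x_0)$ and $p(\xi,Y(\xi))$ stay bounded. So $F_1$ and $F_2$ are eventually strictly increasing, and $I_P<\min\{I_H,I_W\}$. These observations prove our last statement.

\begin{Thm}\label{regimes}
In the setting of Theorem~\ref{main}:
\begin{enumerate}[(a)]
\item If $r_0\geq r_e$, then $I_W>I_H$. If also $r_1\leq\frac{25}4r_0$, the Hohmann transfer is optimal.
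\item If $r_0=6M$, the Hohmann transfer is not optimal for any $r_1$. For each $r_1\in(6M,20M]$ and all $r_0$ close enough to $6M$, the cost $I_W$ is strictly the least of the three.
\item For each $r_0$ and all large enough $r_1$, the cost $I_P$ is strictly the least of the three.
\end{enumerate}
\end{Thm}

\section{Conclusions}
For free duration and unbounded acceleration, we reduced transfers between stable bound Schwarzschild orbits of free orientation to a shortest path problem in a triangle (Theorem~\ref{reduction}). The main step was a sharp bound on the cost of any excursion from the bound orbits (Theorem~\ref{barrier}). For coplanar, corotating circular orbits this gave the exact infimum of the cost, a criterion for the existence of an optimal trajectory, and the form of all optimal trajectories (Theorem~\ref{main}). It also gave the least cost of escape (Theorem~\ref{escape}). When both orbits lie outside the critical radius $r_e$, the choice is between the Hohmann and bi-parabolic transfers, as in Newtonian gravity. Closer to the black hole, the unstable circular orbits can provide a cheaper route (Theorem~\ref{regimes}).

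\end{document}
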